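# The Path-Loss Exponent as a Dimension: ETH-Tight Exact Algorithms for Minimum-Energy Multicasting in Networks of Polynomial Spread

Claude

*Autonomous unpublished manuscript*

**Abstract**

Strong integer programming models solve moderate instances of the minimum-energy multicast problem, but they do not tell how much time an exact solution requires. We determine this time for $n$-node networks where the power needed on a link is its length raised to a fixed rational $\alpha>1$, and where the ratio of the largest to the smallest such power is polynomial in $n$. In every metric space, the problem can be solved deterministically in time $2^{O(n^{1-1/\alpha}\log n)}$. In $\mathbb R^d$, for fixed $d\ge2$, it can be solved in time $2^{O(n^{1-1/\min\{\alpha,d\}})}$. Under the Exponential Time Hypothesis (ETH), both exponents are optimal up to constant factors, already for broadcasting. The path-loss exponent thus acts as a dimension: for $\alpha=2$, the complexity of these instances is $2^{\Theta(\sqrt n)}$ in every fixed dimension $d\ge2$, and $2^{\Theta(\sqrt n\log n)}$ in general metric spaces. The algorithms also allow the powers to deviate from the power law by constant factors, symmetrically or not.

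**Keywords:** ad hoc networks; broadcasting; multicasting; exact algorithms; Exponential Time Hypothesis

## 1 Introduction

A node in a wireless ad hoc network pays once for a transmission, however many nodes receive it. The Minimum-Energy Multicast Problem (MEMP) asks for transmission powers of least total value that let a source reach a set of destinations, possibly through relays [23]. In the broadcast case, all other nodes are destinations. In the standard propagation model, covering a distance $r$ takes power $r^\alpha$. The constant $\alpha$ is the path-loss exponent, and it equals 2 in free space.

The problem is NP-hard [8, 10], and this holds in the plane for every $\alpha>1$ [13]. On a line, broadcasting is solvable in polynomial time; see [6] and the references there. Much of the literature concerns approximation, for instance [9].

Bauer, Haugland and Yuan [3] studied how to solve MEMP to optimality. They proved that their strongest flow, cut and Steiner arborescence models have equal linear programming bounds, and they solved instances with up to 100 nodes. Applied to their arborescence models, the Dreyfus–Wagner recursion [11] takes time $3^{|D|}n^{O(1)}$, where $D$ is the destination set. We are not aware of a published worst-case bound below $2^{O(n)}$ for any of the classes of instances considered here.

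In this paper we determine the complexity of exact solution when the *spread*, the ratio of the largest to the smallest power requirement, is polynomial in $n$. For fixed rational $\alpha>1$ the result is as follows.

| Space containing the nodes | Time for multicast and for broadcast |
|---|---|
| arbitrary metric space | $2^{\Theta(n^{1-1/\alpha}\log n)}$ |
| $\mathbb R^d$, fixed $d\ge 2$ | $2^{\Theta(n^{1-1/\min\{\alpha,d\}})}$ |

The upper bounds are unconditional, and the lower bounds assume ETH. For arbitrary spread, the same upper bounds hold for finding a solution with relative error $n^{-K}$, for any fixed $K$.

The usual complexity of a geometric network problem under ETH is $2^{\Theta(n^{1-1/d})}$. This is the case for the travelling salesman problem [4]. It is also the case for connected domination in unit ball graphs [5], which is essentially broadcasting with one common range. In general metric spaces both problems need exponential time. With a free choice of powers, however, the triangle inequality alone gives subexponential time. The reason is that a single transmission can replace all transmissions inside a region. Every optimal solution is therefore at most $\alpha$-dimensional, even if the network is not.

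Several earlier ideas enter the proofs. The closest is due to Gibson et al. [16], who covered a metric space by balls of minimum total radius, in quasi-polynomial time for polynomial spread. They used the fact that a random partition cuts few optimal balls. Bandyapadhyay and Varadarajan [2] developed this into approximation schemes for covering with powers of the radii. Neither problem involves connectivity. From de Berg et al. [4] we take the plan of counting the candidate sets that cross a separator scale by scale, and of combining this with representative sets [7, 12]. Non-integral dimensions appear in the running times of Sidiropoulos et al. [20, 21], where the input is assumed to have small fractal dimension. Our reductions build on the connected vertex cover construction of Garey and Johnson [14], and on chains of closely spaced nodes as in [13].

Section 2 fixes the model. In Section 3 we construct cuts that an optimal solution can cross in only few ways, and Section 4 turns them into an algorithm. Sections 5 and 6 give the matching lower bounds.

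## 2 Preliminaries

Let $V$ be a set of $n$ nodes, with source $i_0$, destinations $D\subseteq V\setminus\{i_0\}$, and power requirements $c_{ij}>0$ for $i\ne j$. The spread is $\Delta=\max c_{ij}/\min c_{ij}$. Logarithms have base 2.

A *transmission* is a pair $\tau=(i,p)$ with $p\in\{c_{ij}:j\ne i\}$. It corresponds to a design variable of model **F2** in [3]. It has *center* $i$, *cost* $c(\tau)=p$, and *range*
$$N(\tau)=\{i\}\cup\{j\neq i:c_{ij}\le p\}.$$
A set $T$ of transmissions has cost $c(T)=\sum_{\tau\in T}c(\tau)$. It defines a digraph on $V$, with arcs from the center of each $\tau\in T$ to the other nodes of $N(\tau)$.

PROBLEM 1. *Find a set of transmissions of minimum cost whose digraph has a path from $i_0$ to every destination.*

The minimum is denoted $\zeta^*$. In an optimal solution the centers are distinct, and all of them are reachable from $i_0$.

We fix a rational $\alpha>1$ and a constant $\kappa\ge1$, and assume that some metric $\rho$ on $V$ satisfies
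$$\rho(i,j)^\alpha\le c_{ij}\le\kappa\,\rho(i,j)^\alpha\qquad\forall i\ne j.\tag{1}$$
The case $\kappa=1$ is the *exact power law*. Larger values allow for bounded shadowing and unequal transmitters.

Let $B(i,r)$ be the closed ball of radius $r$ around $i$. The *radius* of $\tau$ is $r(\tau)=c(\tau)^{1/\alpha}$. If $\tau$ has center $i$, then $N(\tau)\subseteq B(i,r(\tau))$.

For a fixed integer $d\ge2$, we say that the metric has *dimension at most $d$* if every ball of radius $R$ can be covered by $O((R/r)^d)$ balls of radius $r$, for all $0<r\le R$. Subsets of $\mathbb R^d$ have this property. To treat both cases together, we put
$$\gamma=\alpha\ \text{ in the general case},\qquad\gamma=\min\{\alpha,d\}\ \text{ in dimension at most }d.$$
Hidden constants may depend on $\alpha$, $\kappa$, $d$ and the covering constant.

The metric need not be supplied. It can be replaced by the shortest path metric of the lengths $\min\{c_{ij},c_{ji}\}^{1/\alpha}$, rounded down to powers of two. This metric lies between $\rho/2$ and $\kappa^{1/\alpha}\rho$, so it inherits the dimension bound, and it satisfies (1) with $2^\alpha\kappa$ in place of $\kappa$. As in [4], we count arithmetic on real numbers at unit cost. For rational $c_{ij}$, the bit complexity is larger by a factor polynomial in the input length.

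ETH states that, for some $\eta>0$, 3-SAT on $k$ variables cannot be solved in time $O(2^{\eta k})$. Let $\mathrm{vc}(H)$ denote the size of a minimum vertex cover of a graph $H$. Under ETH, $\mathrm{vc}(H)$ cannot be computed in time $2^{o(m)}$ for connected graphs with $m$ vertices and maximum degree three [17, 18].

## 3 Cuts Crossed by Few Transmissions

For $U\subseteq V$, let $T[U]=\{\tau\in T:N(\tau)\subseteq U\}$. We start with the packing property of optimal solutions.

LEMMA 1. *Let $T$ be optimal.*

*(a) For all nonempty $U\subseteq V$, we have $c(T[U])\le\kappa\operatorname{diam}(U)^\alpha$.*

*(b) For $x\in V$ and $0<r\le R$, only $O((R/r)^\gamma)$ members of $T$ have center in $B(x,R)$ and radius in $(r/2,r]$. In particular, $x$ lies in the range of $O(1)$ members with radius in $(r/2,r]$.*

*Proof.* (a) Assume $T[U]\ne\emptyset$. Among the centers of $T[U]$, let $i$ be one that is reached from $i_0$ in the fewest hops. A shortest path to $i$ needs no member of $T[U]$. Replace $T[U]$ by one transmission from $i$ with power $\max_{j\in U\setminus\{i\}}c_{ij}$. Then all of $U$ is reachable. Every removed arc has its head in $U$, so the new solution is feasible, and (a) follows from optimality.

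(b) The ranges in question lie in $B(x,2R)$. By (a), their number is at most $\kappa(4R)^\alpha/(r/2)^\alpha$. In dimension at most $d$, we may also cover $B(x,R)$ by $O((R/r)^d)$ balls of radius $r$ and apply this bound to each of them. □

Next we find two large sets that are far apart. The second case of the proof is the region growing argument of [19].

LEMMA 2. *There is a constant $\theta>0$ such that, given $U\subseteq V$ with $m=|U|\ge2$, one can find in polynomial time disjoint sets $A,A'\subseteq U$ with*
$$|A|,|A'|\ge\theta m,\qquad\operatorname{diam}(A)\le\beta\,\rho(A,A').$$
*Here $\beta=4\lceil\log m\rceil$ in general, and $\beta=2$ in dimension at most $d$.*

*Proof.* All balls in this proof are taken in $U$. Let $R>0$ be the least radius for which some ball $Q$ has more than $m/2$ nodes.

Suppose that some ball $A=B(x,R/2)$ has at least $\theta m$ nodes. Put $A'=\{v\in U:\rho(x,v)\ge R\}$. By the choice of $R$ we have $|A'|\ge m/2$. Moreover, $\operatorname{diam}(A)\le R\le2\rho(A,A')$. In dimension at most $d$ this case always occurs if $\theta$ is small enough, because $O(1)$ balls of radius $R/2$ cover $Q$.

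In the general case take $\theta=1/16$, and suppose that every ball of radius $R/2$ has fewer than $m/16$ nodes. Let $s=R/(2\lceil\log m\rceil)$. While $Q$ is nonempty, choose $x\in Q$ and the least integer $j\ge0$ with
$$|B(x,(j+1)s)\cap Q|\le2\,|B(x,js)\cap Q|.$$
Declare $B(x,js)\cap Q$ a *core*, and delete $B(x,(j+1)s)$ from $Q$.

Since $j\le\log m$, each core has fewer than $m/16$ nodes. The cores are more than $s$ apart, and together they have more than $m/4$ nodes. Let $A$ be a union of cores with $m/16\le|A|<m/8$, and let $A'$ be the union of the others. Then $|A'|>m/8$ and $\operatorname{diam}(A)\le2R=\beta s$. □

For $U_1\subseteq U$, let $S(U,U_1)$ be the set of all transmissions whose range lies in $U$ and meets both $U_1$ and $U\setminus U_1$. For a sufficiently large constant $C$, define
$$W(m)=C\left(\beta m^{1-1/\gamma}+\log m\,\log 2\Delta\right).$$

PROPOSITION 1. *Given $U\subseteq V$ with $m=|U|\ge2$, one can compute in time $2^{O(W(m))}n^{O(1)}$ a list of $2^{O(W(m))}$ pairs $(U_1,Y)$ with the following properties.*

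*(a) Every pair satisfies $U_1\subseteq U$, $\theta m\le|U_1|\le(1-\theta)m$, $Y\subseteq S(U,U_1)$ and $|Y|\le W(m)$.*

*(b) For every optimal $T$, some pair satisfies $Y=T\cap S(U,U_1)$.*

*Proof.* Take $A,A'$ from Lemma 2, and put
$$h=\rho(A,A'),\qquad R=\beta h,\qquad u=Rm^{-1/\gamma}.$$
For $t\in[0,h)$, let $U_t=\{v\in U:\rho(v,A)\le t\}$ and $S_t=S(U,U_t)$. There are at most $m$ different sets $U_t$, and each of them contains $A$ and avoids $A'$.

Consider a transmission $\tau$ with range in $U$, and let $k(\tau)=|N(\tau)|\ge2$. Its *level* is the integer $j$ with $2^{j-1}u<r(\tau)\le2^ju$. Writing $j^+=\max\{j,0\}$, we give it the weight
$$w(\tau)=\lceil2\log k(\tau)\rceil+\min\{j^+,\lceil\log m\rceil\}.$$
Choose $t$ uniformly from $[0,h)$. The distance to $A$ varies by at most $2r(\tau)$ on $N(\tau)$, so
$$\Pr[\tau\in S_t]\le\min\{1,\ 2^{j+1}\beta m^{-1/\gamma}\}.\tag{2}$$

We first sum over all transmissions with range in $U$. Those with a common center have different values of $k(\tau)$, and hence $\sum_\tau k(\tau)^{-2}\le m$. Since $2^{-w(\tau)}\le k(\tau)^{-2}(2^{-j^+}+1/m)$, inequality (2) gives
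$$\mathbb E\sum_{\tau\in S_t}2^{-w(\tau)}\le2\beta m^{1-1/\gamma}+1.\tag{3}$$

Now fix an optimal $T$. Let $T_j$ consist of its members of level $j$ that belong to $S_t$ for some $t$. Their centers lie within distance $2R+2^ju$ of any fixed node of $A$. Their ranges lie in $U$, so Lemma 1(b) gives $\sum_{\tau\in T_j}k(\tau)=O(m)$. There are three cases.

- If $j\le0$, then $w(\tau)=O(k(\tau))$, and so $w(T_j)=O(m)$.
- If $j>0$ and $2^ju\le R$, then $|T_j|=O(m2^{-\gamma j})$ by Lemma 1(b). Using $\log k\le\gamma j+k2^{-\gamma j}$, we get $w(T_j)=O(jm2^{-\gamma j})$.
- If $2^ju>R$, then $|T_j|=O(1)$ by Lemma 1(b), and so $w(T_j)=O(\log m)$. At most $2+\log\Delta$ levels are nonempty.

Together with (2), and since $\gamma>1$, this yields
$$\begin{aligned}\mathbb E\,w(T\cap S_t)&=O\Big(\beta m^{1-1/\gamma}\Big(\sum_{j\le0}2^j+\sum_{j>0}j2^{(1-\gamma)j}\Big)+\log m\log2\Delta\Big)\\&=O\big(\beta m^{1-1/\gamma}+\log m\log2\Delta\big).\end{aligned}\tag{4}$$

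Choose $C$ such that $W=W(m)$ bounds the sum of (3) and (4). Then, for every optimal $T$, some $t$ satisfies both
$$\sum_{\tau\in S_t}2^{-w(\tau)}\le W\qquad\text{and}\qquad w(T\cap S_t)\le W.$$

The first inequality does not involve $T$. For every $U_t$ that satisfies it, we list all pairs $(U_t,Y)$ with $Y\subseteq S_t$ and $w(Y)\le W$. The number of such sets $Y$ is at most
$$2^W\sum_{Y\subseteq S_t}2^{-w(Y)}=2^W\prod_{\tau\in S_t}\big(1+2^{-w(\tau)}\big)\le(2e)^W.$$
This family is closed under taking subsets, so backtracking enumerates it in polynomial time per member. Finally, $|Y|\le w(Y)\le W$. □

## 4 An Exact Algorithm

A transmission *crosses* $U$ if its range meets both $U$ and $\bar U=V\setminus U$. Let $\partial_T(U)$ be the set of members of $T$ that cross $U$. Then $T$ is the disjoint union of $T[U]$, $\partial_T(U)$ and $T[\bar U]$. We represent the source by a dummy transmission $o$ with $N(o)=\{i_0\}$.

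Let $X$ be a set of transmissions crossing $U$, and let $P$ be a set of transmissions with ranges in $U$. We say that $\sigma\in X\cup\{o\}$ *leads to* $v\in U$ if the digraph of $P$ has a path, possibly without arcs, from $N(\sigma)\cap U$ to $v$. The set $P$ is a *partial solution* for $(U,X)$ if some $\sigma$ leads to each destination in $U$. If $T$ is feasible, then $T[U]$ is a partial solution for $(U,\partial_T(U))$.

A partial solution $P$ *fits* an optimal $T$ with $\partial_T(U)=X$ if $P\cup X\cup T[\bar U]$ is optimal as well.

Guessing the order in which the members of $X$ receive the message would cost a factor $|X|!$. We avoid this by the linear algebra method of [7, 12]. It rests here on the directed matrix-tree theorem [22]: for a loopless digraph on $X\cup\{o\}$, the number of spanning arborescences rooted at $o$ is $\det L$. The matrix $L$ is indexed by $X\times X$, and $L_{\tau\tau}$ is the in-degree of $\tau$. For $\sigma\neq\tau$, the entry $L_{\tau\sigma}$ is $-1$ if $(\sigma,\tau)$ is an arc, and $0$ otherwise.

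LEMMA 3. *From a list $\mathcal L$ of partial solutions for $(U,X)$, one can extract a sublist of length at most $2^{|X|}$ with the following property. For every optimal $T$ with $\partial_T(U)=X$, if a member of $\mathcal L$ fits $T$, then so does a member of the sublist. The time is polynomial in $|\mathcal L|$, $2^{|X|}$ and $n$.*

*Proof.* Let $P$ and $\bar P$ be partial solutions for $(U,X)$ and $(\bar U,X)$. Form a digraph on $X\cup\{o\}$ as follows. For $\tau\in X$ and $\sigma\ne\tau$, include the arc $(\sigma,\tau)$ if $\sigma$ leads to the center of $\tau$. This is evaluated with $P$ if the center lies in $U$, and with $\bar P$ otherwise. Let $L(P,\bar P)$ be the corresponding matrix.

A path in the digraph of $P\cup X\cup\bar P$ stays on one side of the cut between two uses of $X$. Hence all centers of $X$ are reachable from $i_0$ if and only if $\det L(P,\bar P)\ne0$. In that case $P\cup X\cup\bar P$ is feasible, by the definition of partial solutions.

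The rows of transmissions centered in $U$ depend only on $P$, and the other rows depend only on $\bar P$. Let $\varphi(P)$ be the vector of maximal minors of the first group of rows, with $\varphi(P)=(1)$ if this group is empty. It has at most $2^{|X|}$ integer entries. Laplace expansion gives
$$\det L(P,\bar P)=\langle\varphi(P),\psi(\bar P)\rangle$$
for a vector $\psi(\bar P)$ that does not depend on $P$.

Scan $\mathcal L$ by non-decreasing cost. Keep $P$ if $\varphi(P)$ is not in the rational span of the vectors of the members already kept. At most $2^{|X|}$ members are kept.

Suppose that $P\in\mathcal L$ fits $T$, and put $\bar P=T[\bar U]$. All centers of an optimal solution are reachable, so $\langle\varphi(P),\psi(\bar P)\rangle\ne0$. The vector $\varphi(P)$ is a linear combination of vectors $\varphi(P')$ with $P'$ kept and $c(P')\le c(P)$. One of these has a nonzero product with $\psi(\bar P)$. Then $P'\cup X\cup\bar P$ is feasible and costs at most $\zeta^*$, so $P'$ fits $T$. □

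The procedure **Solve**$(U,X)$ returns a list of partial solutions.

1. If $|U|=1$, return the list containing $\emptyset$ if this is a partial solution, and the empty list otherwise.
2. For every pair $(U_1,Y)$ from Proposition 1, put $U_2=U\setminus U_1$. For $a=1,2$, let $X_a$ consist of the members of $X\cup Y$ that cross $U_a$, and call **Solve**$(U_a,X_a)$. Form all unions $P_1\cup Y\cup P_2$ with $P_a$ in the list returned for $U_a$.
3. Collect the unions that are partial solutions for $(U,X)$, and return the sublist given by Lemma 3.

PROPOSITION 2. *For every optimal $T$ with $\partial_T(U)=X$, some member of* **Solve**$(U,X)$ *fits $T$.*

*Proof.* We use induction on $|U|$, for all optimal solutions simultaneously. If $|U|=1$, then $T[U]=\emptyset$ and the claim is clear.

Otherwise take a pair with $Y=T\cap S(U,U_1)$. Then $X_a=\partial_T(U_a)$ for $a=1,2$. By induction, the first call returns some $P_1$ that fits $T$. Substituting $P_1$ for $T[U_1]$ gives an optimal $T'$, and still $\partial_{T'}(U_2)=X_2$. The second call therefore returns some $P_2$ that fits $T'$.

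Thus $(P_1\cup Y\cup P_2)\cup X\cup T[\bar U]$ is optimal. It follows that $P_1\cup Y\cup P_2$ is a partial solution that fits $T$, and Lemma 3 completes the proof. □

THEOREM 1. *Fix a rational $\alpha>1$ and $\kappa\ge1$. Instances of Problem 1 that satisfy (1) can be solved deterministically in time*
$$2^{O(n^{1-1/\alpha}\log n\;+\;\log^2n\,\log2\Delta)}.$$
*If the metric has dimension at most $d$, for a fixed $d\ge2$, they can be solved in time*
$$2^{O(n^{1-1/\min\{\alpha,d\}}\;+\;\log^2n\,\log2\Delta)}.$$

*Proof.* By Proposition 2, **Solve**$(V,\emptyset)$ returns an optimal solution. Sets at recursion depth $\ell$ have at most $m_\ell=(1-\theta)^\ell n$ nodes, so the depth is $O(\log n)$. Summing a geometric series, with $\beta$ evaluated at $n$, gives
$$\bar W:=\sum_{\ell:\,m_\ell\ge2}W(m_\ell)=O\big(\beta n^{1-1/\gamma}+\log^2n\log2\Delta\big).$$
Every call has $|X|\le\bar W$. A call at depth $\ell$ makes $2^{O(W(m_\ell))}$ further calls, so there are $2^{O(\bar W)}$ calls in total. All returned lists have length at most $2^{\bar W}$, and hence the work within each call is $2^{O(\bar W)}$. □

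For polynomial spread, the second term in each exponent is negligible. Under the exact power law, the dependence on the spread can also be exchanged for a very small error.

COROLLARY 1. *Let $\kappa=1$ and $0<\varepsilon<1$. For arbitrary spread, a solution of cost at most $(1+\varepsilon)\zeta^*$ can be found within the bounds of Theorem 1, with $\log(n/\varepsilon)$ in place of $\log2\Delta$.*

*Proof.* Let $R$ be the largest distance from $i_0$ to a destination. Then $(R/n)^\alpha\le\zeta^*\le R^\alpha$. Optimal radii are thus at most $R$, and we may discard all nodes farther than $nR$ from $i_0$.

Let $\eta=b\varepsilon R/n^{\alpha+1}$, for a small constant $b>0$. Choose a maximal set $V'\ni i_0$ of nodes at mutual distances at least $\eta$. Map every node to a nearest member of $V'$, and let the images of $D$ be the destinations. The new instance has spread $(n/\varepsilon)^{O(1)}$.

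An optimal solution carries over to $V'$ if each radius is increased by $2\eta$. Conversely, a solution on $V'$ becomes feasible for $D$ when at most $n$ transmissions of radius at most $\eta$ are added. The total loss is $O(n\eta R^{\alpha-1})$, which is at most $\varepsilon\zeta^*$ for small $b$. □

## 5 Hard Graphs of Bounded Growth

Lemma 1 shows what a reduction must avoid. If the gadgets in a ball of radius $R$ consume much more power than $R^\alpha$, one transmission will replace them all. We therefore begin with hard vertex cover instances that have few vertices in every ball.

A *layout* of a graph in $\mathbb Z^d$ places the vertices at distinct lattice points, and the edges on lattice paths that meet only in common end vertices.

We use a standard operation, which we call *refinement*. Suppose that a graph of maximum degree four is mapped to $\mathbb Z^d$, with edges mapped to lattice walks, and that each lattice point is used $O(1)$ times. Blow up every lattice point to a cube, and give each passage of a walk between two cubes its own position on their common facet. This leaves a drawing problem of bounded size in each cube. There are finitely many such problems, so one constant side length serves for all of them.

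- For $d\ge3$ we obtain a layout, and the edges at each vertex can be given any prescribed distinct directions.
- For $d=2$ we obtain $O(1)$ crossings per square. There are none if the walks come from a plane drawing in a thin neighborhood of the lattice and we keep its order of passages. The directions at a vertex can then be prescribed, subject to their cyclic order.

Three known facts are also needed.

1. Every permutation of pebbles on the grid $\{1,\dots,q\}^{d-1}$ can be carried out in $O(q)$ rounds, each of which swaps pebbles along a matching of the grid [1].
2. A crossing of two edges can be replaced by a fixed connected planar gadget that increases $\mathrm{vc}$ by a fixed constant [15].
3. Subdividing an edge twice increases $\mathrm{vc}$ by exactly one. So does replacing a vertex by a path with three vertices and sharing its edges between the two ends.

Call a graph *prepared* if it arises from a connected graph of maximum degree three by subdividing every edge a positive even number of times.

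LEMMA 4. *Let $H_0$ be a connected graph with $m\geq 2$ vertices and maximum degree three. In polynomial time one can construct a prepared graph $H$, together with the number $\mathrm{vc}(H)-\mathrm{vc}(H_0)$, of either of the following kinds.*

*(a) $H$ has $O((m/\log m)^{\alpha/(\alpha-1)})$ vertices, and every ball of radius $R\ge1$ in its graph metric has $O(R^\alpha)$ vertices.*

*(b) With $\gamma=\min\{\alpha,d\}$, $H$ has $O(m^{\gamma/(\gamma-1)})$ vertices. It has a layout in $\mathbb Z^d$ with edges of length at most two, in which every Euclidean ball of radius $R\ge1$ has $O(R^\gamma)$ vertices.*

*Proof.* (a) Replace every edge by a path with $\ell$ edges, where $\ell\ge3$ is the least odd integer with $\ell^{\alpha-1}\ge m/\log^\alpha m$. This gives $O(m\ell)$ vertices, as claimed.

A ball of radius $R\le\ell$ has $O(R)$ vertices. A ball of radius $R=j\ell$ with $j\ge1$ has $O(\ell\min\{2^j,m\})$ vertices. Since $2^j/j^\alpha$ is convex on $[1,\log m]$,
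$$\frac{\min\{2^j,m\}}{j^\alpha}\le\max\Big\{2,\frac m{\log^\alpha m}\Big\}\le2\ell^{\alpha-1}.$$
The ball therefore has $O((j\ell)^\alpha)$ vertices.

(b) Let $q=\lceil m^{1/(d-1)}\rceil$, and place the vertices of $H_0$ at distinct points of $\{1,\dots,q\}^{d-1}\times\{0\}$. Split the edges greedily into at most five matchings. Regard each matching as a permutation, and route it by fact 1, using the last coordinate as time. Map an edge $uv$ to the trajectory of the pebble of $u$, followed by the vertical segment down to $v$. Every lattice point is used $O(1)$ times.

Apply refinement. For $d=2$, remove the crossings by fact 2, and reduce the degrees in the gadgets to three by fact 3, respecting the cyclic orders. Each gadget fits in a square of constant side after a further constant scaling. For every $d$, we now have a connected graph of maximum degree three, laid out in a cube of side $O(q)$.

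Scale this layout by $h=4\lceil q^{(d-\gamma)/(\gamma-1)}\rceil$. Subdivide every edge at its interior lattice points, omitting one if necessary to make their number even. The resulting graph $H$ has
$$O(hq^d)=O\big(q^{(d-1)\gamma/(\gamma-1)}\big)=O\big(m^{\gamma/(\gamma-1)}\big)$$
vertices. A ball of radius $R\le h$ contains $O(R)$ of them. A ball of radius $R=jh$ with $j\ge1$ contains
$$O\big(h\min\{j,q\}^d\big)=O\big(hj^\gamma q^{d-\gamma}\big)=O\big((jh)^\gamma\big)$$
of them. □

We next surround $H$ by a structure that connects any vertex cover to a root.

Fix a cyclic order of the edges at each vertex of $H$, using the order of the layout if it is planar. These orders define an embedding in a surface. Each face has a closed boundary walk, whose visits to vertices are its *corners*. Choose a rooted spanning tree of the dual graph.

Each non-root face $f$ is separated from its parent by one of the subdivided edges from which $H$ arose. On it, choose an edge $u_fv_f$ of $H$ whose ends are both subdivision vertices. Different faces use different subdivided edges.

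Construct a graph $G$ as follows.

1. Subdivide every edge of $H$ by an *edge vertex*.
2. Along the boundary walk of each face, add a *face path* with three consecutive vertices at each corner. For a non-root face $f$, cut the walk open at $u_fv_f$, so that the path starts beside $v_f$ and ends beside $u_f$. For the root face, cut it anywhere.
3. In each non-root face $f$, add a *gate* adjacent to $u_f$, to $v_f$ and to the first vertex of the face path.
4. Raise the degree of each $v\in V(H)$ to four by joining it to one, two or three face path vertices at one of its corners. For $u_f$ and $v_f$, use the corners in the parent face of $f$.
5. Let $M$ be the set of edge vertices, gates and face path vertices. Attach a leaf to each member of $M$. Attach one more leaf, the *root*, to the first vertex of the path of the root face.

The graph $G$ is simple and has maximum degree four. At each non-leaf vertex we designate one or two edges as *inputs*:

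- at an edge vertex or a gate, the two edges to $V(H)$;
- at a face path vertex, the edge from its predecessor, which for a first vertex is the gate or the root;
- at a vertex of $H$, one of the edges added in step 4.

LEMMA 5. *For every vertex cover $Z$ of $H$, the graph $G$ contains an arborescence from the root whose other vertices are exactly $M\cup Z$, and which enters each of them through an input.*

*Proof.* The path of the root face is reached directly. Suppose that the path of the parent of $f$ is reached. Then we reach a member of $\{u_f,v_f\}\cap Z$, the gate of $f$, and the path of $f$. By induction all face paths are reached. From them we reach all of $Z$, and from $Z$ all edge vertices. □

Finally, we draw $G$ in a metric space.

In case (a), we regard each edge as a segment of unit length and use shortest path distances. Every vertex of $G$ was built beside a vertex of $H$. This association is $O(1)$-to-one, and it sends adjacent vertices to equal or adjacent ones. Thus $G$ inherits the growth bound of $H$.

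In case (b), we draw $G$ in a thin neighborhood of the layout of $H$ and apply refinement. For $d=2$ the construction is planar, and we put the leaf of each gate between the gate and the edge $u_fv_f$. In every dimension we can then arrange that the edges at a vertex leave along the first two coordinate axes, and that two inputs of the same vertex leave in opposite directions.

In both cases $G$ has $O(|V(H)|)$ edges, each of length $O(1)$, and
$$\text{every ball of radius }R\ge\tfrac12\text{ meets }O(R^\alpha)\text{ edges of }G.\tag{5}$$

## 6 Lower Bounds for Broadcasting

Scale the drawing of $G$ by a constant integer $\Lambda\ge10$. A ball of radius $r\ge\Lambda/2$ now meets $O((r/\Lambda)^\alpha)$ edges, by (5). We choose $\Lambda$ so large that
$$\text{every ball of radius }r\ge\Lambda/2\text{ meets at most }r^\alpha/4\text{ edges}.\tag{6}$$

At every non-leaf vertex, remove an initial piece of each incident edge. In case (a), the piece has length $1/2$. In case (b), its length is given by the table.

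| Vertex | Input | Edge opposite to the input | Perpendicular edges |
|---|---|---|---|
| one input | $5/13$ | $8/13$ | $12/13$ |
| two inputs | $1/2$ | $1/2$ (the other input) | $\sqrt3/2$ |

What remains of an edge is a *wire*, and its two ends are *ports*. The port of an input is at distance exactly 1 from all other ports at the same vertex.

Choose a rational constant $\varepsilon>0$ such that $\varepsilon^{\alpha-1}\le1/12$ and $\varepsilon^{\alpha-1}\lambda\le1/4$ for every wire length $\lambda$. Put nodes at the ports, and along each wire at spacing $\varepsilon$ in arc length. If necessary, shorten the last two gaps of a wire, keeping each at least $\varepsilon/2$.

These nodes, with $c_{ij}=\rho(i,j)^\alpha$, form a broadcast instance whose source is the port at the root. It has $n=O(|V(H)|)$ nodes and spread $O(n^\alpha)$.

Let $\mu=\varepsilon^\alpha\le1/12$. Let $\delta_e$ be the least cost of a path between the ports of wire $e$ that uses only nodes of $e$. Walking from node to node over arc length $x$ costs at most $\varepsilon^{\alpha-1}x$. In particular, $\delta_e\le1/4$.

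LEMMA 6. *(a) Let $i$ and $j$ lie on different wires, with $\rho(i,j)<\Lambda/2$. Then these wires have a common end vertex $v$, which is the unique vertex of $G$ at distance less than $\Lambda/2$ from $i$. If $x_i$ and $x_j$ are the arc lengths from $i$ and $j$ to their ports at $v$, then*
$$\rho(i,j)\ge1+(x_i+x_j)/3.$$

*(b) All nodes of a wire $e$ can be reached from either port at cost $\delta_e$, and from the two ports together at cost $\delta_e-\mu$.*

*Proof.* (a) For shortest path distances, we have $\rho(i,j)=1+x_i+x_j$ and the claim is immediate.

In the scaled lattice, disjoint lattice edges are at least $\Lambda$ apart. So $i$ and $j$ lie on lattice edges with a common point, which must be a vertex $v$ of $G$. These lattice edges are opposite or perpendicular, and hence $\rho(i,v)\le\rho(i,j)$.

Let $a$ and $b$ be the lengths of the removed pieces. For opposite edges, $a+b\ge1$ proves the claim. For perpendicular edges,
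$$\sqrt{(a+x_i)^2+(b+x_j)^2}\ge\sqrt{a^2+b^2}+\frac{ax_i+bx_j}{\sqrt{a^2+b^2}}.$$
Every perpendicular pair in the table satisfies $1\le\sqrt{a^2+b^2}\le3\min\{a,b\}$.

(b) Every arc of a cheapest port-to-port path has length less than 1, since $\delta_e\le1/4$. The part of the wire between the ends of such an arc is straight or has one right angle. A transmission along the arc, in either direction, therefore covers this part. This proves the first claim.

The wire has a straight piece of length at least $\Lambda-2\ge8$ within one lattice edge. Take a gap at its middle. Some arc of the path passes over this gap, and both ends of the arc lie on the straight piece. Since $\alpha>1$, the arc skips no node, and so it costs $\mu$. Delete it, and run the two remaining parts of the path from their ports. □

Define
$$\Phi=\sum_e(\delta_e-\mu)+|M|+\mu\big(2|M|+4|V(H)|\big).$$

PROPOSITION 3. $\zeta^*=\Phi+(1-3\mu)\,\mathrm{vc}(H)$.

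*Proof.* Let $Z$ be a vertex cover of $H$, and take the arborescence of Lemma 5. At each vertex of $M\cup Z$, the port of the entering edge transmits with power 1. We pay $\delta_e$ for the wires of the arborescence, for those ending in a non-root leaf, and for those ending in $V(H)\setminus Z$. Their number is
$$2|M|+|Z|+4\big(|V(H)|-|Z|\big).\tag{7}$$
Every other wire receives the message at both ports, and we pay $\delta_e-\mu$ for it. The total is $\Phi+(1-3\mu)|Z|$.

For the converse, fix an optimal solution and a spanning arborescence $\mathcal A$ of its digraph, rooted at the source. We distinguish three kinds of transmissions.

- A transmission is *global* if its radius is at least $\Lambda/2$.
- It is *local at $v$* if it is not global and reaches a wire other than that of its center, where $v$ is the vertex given by Lemma 6(a). Its radius is then at least 1.
- All other transmissions are *short*.

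A wire is *hit* if it meets the range of a global transmission. Let $g$ be the number of hit wires, and call their end vertices *marked*. By (6), the global transmissions cost at least $4g$.

*An approximate vertex cover.* Let $Z$ now be the set of vertices of $H$ that are marked or have a local transmission. Suppose that an edge $uv$ of $H$ has no end in $Z$. The union of the three wires at its edge vertex can then be entered only by a global transmission. Since $u$ and $v$ are unmarked, the wire to the leaf is hit. At most $g$ edges are thus uncovered, and
$$|Z|\ge\mathrm{vc}(H)-g.\tag{8}$$
Every unmarked vertex of $M\cup Z$ has a local transmission. For $Z$ this holds by definition, and for $M$ it holds because the wire to the attached non-root leaf must be entered.

*Distribution of the cost.* Each short transmission pays its cost to its wire. A vertex with exactly one local transmission, of radius $r$, keeps 1 and pays $(r^\alpha-1)/4$ to each incident wire. A vertex with several local transmissions keeps 1 and pays $1/4$ to each incident wire. Since degrees are at most four, no more than the cost of the non-global transmissions is distributed. The vertices keep at least $|M|+|Z|-2g$.

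Suppose that $v$ has exactly one local transmission. By Lemma 6(a), its center and the nodes that it reaches on other wires are within arc length $3(r-1)$ of their ports at $v$. The walk from such a node to its port, which we call a *stub*, costs at most
$$3(r-1)\varepsilon^{\alpha-1}\le(r^\alpha-1)/4.$$
The payment from $v$ thus covers one stub in each incident wire.

*Payments received by a wire.* Let $e=uv$ be a wire that is not hit. From a node of $e$, follow $\mathcal A$ backwards as long as it stays in $e$. The last node visited is the source, or it is entered from another wire by a local transmission at $u$ or at $v$. Accordingly, we say that the original node is *fed from* the root, $u$ or $v$. The wire is *traversed towards $v$* if $u$ feeds the port at $v$, or feeds a node of $e$ that is the center of a local transmission at $v$.

We claim that $e$ receives at least $\delta_e$ if it is traversed, and at least $\delta_e-\mu$ otherwise. Since $\delta_e\le1/4$, we may assume that $u$ and $v$ have at most one local transmission each.

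Suppose that $e$ is traversed towards $v$. Then $u$ is the root, or its local transmission is centered outside $e$. Take the path of $\mathcal A$ within $e$ that witnesses the traversal, and stop it at the center of the local transmission at $v$ if it meets that node. Its arcs come from distinct short transmissions. With at most one stub at each end, it joins the two ports. So $e$ receives at least $\delta_e$.

Suppose that $e$ is not traversed. Then no local transmission is centered in $e$. Indeed, if the only local transmission at $v$ were centered there, nothing in $e$ would be fed from $v$, and its center would be fed from $u$. Furthermore, each port is fed from its own end. So two consecutive nodes of $e$ are fed from different ends. Their paths in $e$ are disjoint and use only short transmissions. These paths, two stubs and one arc of cost at most $\mu$ join the ports. Since costs are symmetric, $e$ receives at least $\delta_e-\mu$.

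*The number of traversed wires.* Let $v\in M\cup Z$ be unmarked. Among the centers of local transmissions at $v$, take one of least depth in $\mathcal A$. It is not fed from $v$, so its wire is traversed towards $v$. We count this wire for $v$.

If $v$ is an unmarked non-root leaf or belongs to $V(H)\setminus Z$, then $v$ feeds nothing. All its wires are traversed towards $v$, and we count them for $v$.

No wire is counted for both of its ends. Otherwise both ends would have local transmissions, and the shallowest center at each end would have a proper ancestor among the centers at the other end, which is impossible. At most $2g$ vertices are marked, so the number of traversed wires is at least the quantity (7) minus $2g$.

*Summation.* Leaving the hit wires out of $\sum_e(\delta_e-\mu)$ loses at most $g/4$. Adding the amounts held by vertices and wires to the cost of the global transmissions, we obtain
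$$\zeta^*\ge\Phi+(1-3\mu)|Z|-\big(2+2\mu+\tfrac14\big)g+4g\ge\Phi+(1-3\mu)(|Z|+g).$$
By (8), this is at least $\Phi+(1-3\mu)\,\mathrm{vc}(H)$. □

THEOREM 2. *Assume ETH, and fix a rational $\alpha>1$. Consider broadcast instances with $c_{ij}=\rho(i,j)^\alpha$ and spread $O(n^\alpha)$.*

*(a) In general metric spaces, they cannot be solved in time $2^{o(n^{1-1/\alpha}\log n)}$.*

*(b) In $\mathbb R^d$, for any fixed $d\ge2$, they cannot be solved in time $2^{o(n^{1-1/\min\{\alpha,d\}})}$.*

*Proof.* Apply the construction to a connected graph $H_0$ with $m$ vertices and maximum degree three. In case (a), all distances are rational. In case (b), round the coordinates to multiples of $n^{-K}$. For a large constant $K$, this changes every power requirement by less than $1/(100n)$, and hence $\zeta^*$ by less than $1/100$.

Both $\Phi$ and the cost of a given solution can be computed to within $1/100$ in polynomial time. Since $1-3\mu\ge3/4$, Proposition 3 shows that an optimal solution determines $\mathrm{vc}(H)$, and thereby $\mathrm{vc}(H_0)$.

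By Lemma 4, we have $n^{1-1/\alpha}\log n=O(m)$ in case (a), and $n^{1-1/\min\{\alpha,d\}}=O(m)$ in case (b). Either algorithm would therefore compute $\mathrm{vc}(H_0)$ in time $2^{o(m)}$, contrary to ETH. □

These instances have $\zeta^*=O(n)$, so the proof also applies to algorithms with relative error $n^{-2}$. At that accuracy, Corollary 1 is optimal under ETH as well.

## 7 Conclusions

For a fixed rational path-loss exponent $\alpha>1$ and polynomial spread, we have determined under ETH the time needed to solve minimum-energy multicast and broadcast, up to a constant factor in the exponent. It is $2^{\Theta(n^{1-1/\alpha}\log n)}$ in general metric spaces and $2^{\Theta(n^{1-1/\min\{\alpha,d\}})}$ in $\mathbb R^d$ for fixed $d\ge2$. Once $d\ge\alpha$, further dimensions affect only the constant, and giving up all geometry beyond the triangle inequality costs exactly one logarithmic factor in the exponent.

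The hidden constants are large, and we do not claim that the algorithm competes with the flow models of [3] on instances of the size tested there. The inequalities of Lemma 1(a) are, however, linear in the design variables of those models, and they hold for every optimal solution. Whether they, or the cuts of Proposition 1, can speed up an integer programming solver is a question for computational study.
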